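# The Cost of Dependence in Bounding the Value of Perfect Information

Claude

*Autonomous unpublished manuscript*

We study how many scenarios must be examined to obtain guaranteed bounds of width $\varepsilon$ on the value of perfect information in a dynamic stochastic program. The program has $N\ge2$ periods, one bounded random variable per period, and $T\ge1$ decision variables in a product of compact convex sets, with $N$ and $T$ fixed. The return is Lipschitz and jointly concave, and the utility is strictly increasing and concave. For independent variables and linear utility, the Edmundson-Madansky bounds need $O(\varepsilon^{-N/2})$ scenarios, whatever $T$ is. We show that for dependent variables the worst-case number has order $\varepsilon^{-\min(N,\;N/2+T/4)}$, apart from a logarithmic gap when $T=2N$. For densities within any fixed tolerance of the uniform density the order is $\varepsilon^{-\min(N-1/2,\;N/2+T/4)}$, apart from a logarithmic gap when $T=2N-2$. The lower bounds hold for every adaptive choice of scenarios. Only scenarios are counted, and the distribution is not assumed to be smooth.

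---

CONSIDER a decision maker who, in period $n=1,\dots,N$, chooses $x_n\in K_n$ and then observes a random variable $r_n\in[0,1]$. Each $K_n\subset[-1,1]^{T_n}$ is nonempty, compact and convex, and $T_n=0$ is allowed. Put $K\equiv K_1\times\cdots\times K_N$, $T\equiv\sum T_n$, $R\equiv[0,1]^N$ and $r^n\equiv(r_1,\dots,r_n)$. A *policy* is a measurable map $x:R\to K$ whose $n$th part depends only on $r^{n-1}$. We write $\|\cdot\|$ for the $\ell_1$ norm and $|\cdot|$ for the Euclidean norm.

The return $f(r,x)$ belongs to the class $\mathcal F$ of concave functions $R\times K\to[-1,1]$ with Lipschitz constant 1 in $\|\cdot\|$. The utility $u$ is strictly increasing and concave on $\mathbb R$. Let
$$\phi_f(r)\equiv\max_{x\in K}f(r,x),\qquad W(f)\equiv\sup_{\text{policies}}E\,u[f(r,x(r))].$$
The expected value of perfect information, $EVPI(f)$, is the number $v$ with $E\,u[\phi_f(r)-v]=W(f)$. For $u(w)=w$ it is $Z_p-Z_n$, where $Z_p\equiv E\phi_f$ and $Z_n\equiv W(f)$.

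Huang, Vertinsky and Ziemba [9], improving on Avriel and Williams [4], bounded $EVPI$ by applying the Jensen and Edmundson-Madansky inequalities on a grid of scenarios. For independent $r_n$ and linear utility their bounds converge as the grid is refined.

The rate is easy to find. Place at most $2l$ points on each axis so that every open subinterval has length and probability at most $1/l$. We use the following *chord estimate*. On a subinterval of length $h$ a concave function exceeds its chord by at most $h$ times the drop in its slope there, and for Lipschitz constant 1 these drops total at most 2. Each step of the backward recursion therefore loses at most $2/l^2$, and the Edmundson-Madansky values lie within $2N/l^2$ of $Z_p$ and $Z_n$. Thus $O(\varepsilon^{-N/2})$ scenarios give bounds of width $\varepsilon$, whatever $T$ is.

For dependent variables, [9] falls back on a weaker feasible point bound. Frauendorfer [7] later extended the Edmundson-Madansky inequality to dependent variables. Bounding scenario trees for dependent processes were constructed, under structural assumptions, by Frauendorfer [8], Kuhn [11], and Maggioni and Pflug [12]; see also the survey [13]. We ask whether any method can attain, under dependence, the efficiency that [9] attains under independence.

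A *bounding procedure* knows $K$, $u$ and the distribution $P$ of $r$. It selects scenarios $r\in R$ one at a time, and for each it learns the entire function $f(r,\cdot)$ on $K$. Each selection may depend on earlier answers, and all other computation is free. It must return an interval containing $EVPI(f)$, whichever $f\in\mathcal F$ it faces. For a class $\mathcal P$ of distributions, let $m(\varepsilon)$ be the least $m$ such that, for every $K$ with $T$ variables and every $P\in\mathcal P$, some procedure always attains width at most $\varepsilon$ with at most $m$ scenarios. Fix $0<\eta\le\frac12$. We consider two classes.

- *The general case:* $\mathcal P$ contains all distributions on $R$. Put $d\equiv N$.
- *The nearly uniform case:* $\mathcal P$ contains the distributions with a density between $1-\eta$ and $1+\eta$. Put $d\equiv N-1$.

Throughout, $c$ and $C$ denote positive constants that depend at most on $N,T,u,\eta$.

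**THEOREM 1.** *Suppose $N\ge2$ and $T\ge1$, and let*
$$\alpha\equiv N/2+\min(T/4,\;d/2).$$
*In both cases, for all sufficiently small $\varepsilon$,*

(a) $m(\varepsilon)\le C\varepsilon^{-\alpha}$;

(b) $m(\varepsilon)\ge c\,\varepsilon^{-\alpha}$ *if $T\ne2d$, and* $m(\varepsilon)\ge c\,\varepsilon^{-\alpha}[\log(1/\varepsilon)]^{-d}$ *if $T=2d$.*

The answer to our question is therefore negative, even for one decision variable and arbitrarily small $\eta$. With $N=2$ and $T=1$, dependence raises the count from $\varepsilon^{-1}$ to $\varepsilon^{-5/4}$. With $T>2N$, general dependence squares the count to $\varepsilon^{-N}$, which a plain grid achieves without using concavity.

The closest earlier rates concern a single convex function. Katscher, Novak and Petras [10] found the optimal integration error $m^{-2/N}$ for $m$ evaluations. For points fixed in advance, Bonito et al. [5] obtain optimal recovery errors $m^{-2/N}$ in $L_1$ and $m^{-1/N}$ in $L_\infty$. These correspond to the two extremes $\alpha=N/2$ and $\alpha=N$. Multistage lower bounds such as those of Zhang and Sun [15] count iterations of particular algorithms. We know of no earlier result that separates dependent from independent variables for all bounding procedures, or that identifies the role of $T$.

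Sections 1 and 2 prove (a). Sections 3 and 4 prove (b) and give a single problem that is hard at every accuracy. We will use the following comparison, in which $a\equiv u'_+(1)>0$ and $b\equiv u'_+(-3)$ are right derivatives.

**LEMMA 1.** *For $f,g\in\mathcal F$ let $\Delta_1\equiv|W(f)-W(g)|$ and $\Delta_2\equiv E|\phi_f-\phi_g|$. Then*
$$\Delta_1/b-\Delta_2\le|EVPI(f)-EVPI(g)|\le(\Delta_1+b\Delta_2)/a.$$

*Proof.* The values $v\equiv EVPI(f)$ and $v'\equiv EVPI(g)$ lie in $[0,2]$, and
$$W(f)-W(g)=E[u(\phi_f-v)-u(\phi_f-v')]+E[u(\phi_f-v')-u(\phi_g-v')].$$
All arguments of $u$ lie in $[-3,1]$. Hence the first term has modulus between $a|v-v'|$ and $b|v-v'|$, and the second has modulus at most $b\Delta_2$. ∎

## 1. THE CASE OF SEVERAL CONCAVE FUNCTIONS

Let $\mathcal C$ be the class of concave functions on $R$ with Lipschitz constant 1. The order $\varepsilon^{-N/2}$ for uniform approximation of one such function goes back to Dudley [6]. We show that $M$ functions can share their evaluation points at a cost of only $\sqrt M$.

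**THEOREM 2.** *Suppose $\phi_1,\dots,\phi_M\in\mathcal C$ and $0<\varepsilon\le1$. A deterministic sequential rule, using only the values of the $\phi_i$ at points already chosen, selects a set $X\subset R$ of at most $C\sqrt M\,\varepsilon^{-N/2}$ points with the following property. For each $i$, any two members of $\mathcal C$ that agree with $\phi_i$ on $X$ differ by at most $\varepsilon$ on $R$.*

Let $\pi$ be the coordinatewise projection onto $R$. Extend each $\psi\in\mathcal C$ to $\mathbb R^N$ by
$$\psi(r)\equiv\max_{y\in R}\,[\psi(y)-\|r-y\|]=\psi(\pi r)-\|r-\pi r\|.$$
The extension is concave with Lipschitz constant 1. Two extensions differ at $r$ by the same amount as at $\pi r$. For $0<\delta\le N$ put
$$B(r)\equiv\{h\mid 2\psi(r)-\psi(r+h)-\psi(r-h)\le\delta\}.$$
This second difference is an even convex function of $h$ that vanishes at 0 and tends to infinity. Thus $B(r)$ is a symmetric convex body, and it contains $\{\|h\|\le\delta/2\}$. For $r\in R$ we have $\psi(r\pm h)\le\psi(r)+2N-\|h\|$, so $B(r)\subset\{\|h\|\le3N\}$.

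The sets $B(r)$ are analogues of Macbeath regions, and part (a) below is their usual overlap property. Part (b) is an integral form of the volume-sensitive bound of Arya, Arya, da Fonseca and Mount [1], for which we give a direct proof. The idea of combining polarity with random sampling appears in [2].

**LEMMA 2.** (a) *If $y\in r+\frac12B(r)$, then $B(r)\subset3B(y)$ and $B(y)\subset3B(r)$.*

(b) $\int_{\mathbb R^N}[\operatorname{vol}B(r)]^{-2}\,dr\le C\delta^{-N}$.

*Proof.* (a) Take a supergradient $v$ at $r$ and put $w(h)\equiv\psi(r)+v\cdot h-\psi(r+h)$. This function is convex and nonnegative, and $w(0)=0$. Write $y=r+s$. Then $w(2s)+w(-2s)\le\delta$, so $w(s)+w(-s)\le\delta/2$. The second difference at $y$ with step $h$ is $w(s+h)+w(s-h)-2w(s)$.

If $h\in B(r)$, then
$$w(s+h/2)+w(s-h/2)\le w(2s)+\tfrac12[w(h)+w(-h)]\le3\delta/2.$$
Shrinking the step by the factor $2/3$ gives $h/3\in B(y)$. If $h\in B(y)$, then
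$$w(h/2)+w(-h/2)\le\tfrac12[w(s+h)+w(s-h)]+w(-s)\le\delta/2+w(s)+w(-s)\le\delta,$$
so $h/2\in B(r)$.

(b) Let
$$D(r)\equiv\{v\mid\psi(y)\le\psi(r)+v\cdot(y-r)+\delta\text{ for all }y\},\qquad H(v)\equiv\{r\mid v\in D(r)\}.$$
The set $D(r)$ is a closed convex subset of $[-1,1]^N$. For $v\in(-1,1)^N$, $H(v)$ is the set of $\delta$-maximizers of $\psi(y)-v\cdot y$, so its volume is positive and finite.

Take $h$ on the boundary of $B(r)$ and put $\chi(t)\equiv\psi(r+th)$. The slopes $\sigma_-\equiv\chi(0)-\chi(-1)$ and $\sigma_+\equiv\chi(1)-\chi(0)$ differ by exactly $\delta$. A concave function lies below each extended chord outside that chord's interval, and these two extended chords differ by at most $\delta$ on $[-1,1]$. Hence $\chi(t)\le\chi(0)+\sigma_\pm t+\delta$ for all $t$. By the Hahn-Banach theorem both affine majorants extend to affine majorants of $\psi$ on $\mathbb R^N$. This gives $v_\pm\in D(r)$ with $(v_--v_+)\cdot h=\delta$.

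In particular $D(r)$ has positive width in every direction. John's theorem provides a point $v_0$ and an ellipsoid $A$ centered at 0 with $v_0+A\subset D(r)\subset v_0+NA$. Thus $\max_{v\in A}v\cdot h\ge\delta/(2N)$ on the boundary of $B(r)$. In terms of the polar ellipsoid $A^\circ$,
$$B(r)\supset(\delta/2N)A^\circ.\tag{1}$$

Now let $v\in v_0+\frac12A$ and $y\in H(v)$. Every $v'\in v+\frac12A$ lies in $D(r)$. Adding the inequalities for $v\in D(y)$ and $v'\in D(r)$ gives $(v-v')\cdot(y-r)\le2\delta$. Therefore $H(v)\subset r+4\delta A^\circ$. Since $\operatorname{vol}A\cdot\operatorname{vol}A^\circ$ depends only on $N$, (1) yields
$$\int_{D(r)}\frac{dv}{\operatorname{vol}H(v)}\ge\frac{\operatorname{vol}A}{(8\delta)^N\operatorname{vol}A^\circ}\ge\frac{c\,\delta^N}{[\operatorname{vol}B(r)]^2}.$$
By Tonelli's theorem the integral of the left side over $r$ is $2^N$. ∎

*Proof of Theorem 2.* Call a member of $\mathcal C$ a *candidate* for $\phi_i$ if it agrees with $\phi_i$ at the points chosen so far. Once the center of $R$ is chosen, any two candidates for the same $\phi_i$ differ by at most $N$. Suppose that they differ by at most $\delta\le N$. We reduce this to $\delta/2$ with $C\sqrt M\delta^{-N/2}$ further points. Summing a geometric series then proves the theorem.

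For each $i$ fix a candidate $\psi$ and form its sets $B(r)$. Choose a maximal family of disjoint sets $S=r_S+\frac1{200}B(r_S)$ with $r_S\in R$. The family is finite, and its members lie in a cube of volume $V$ depending only on $N$.

For any $r\in R$, the set $r+\frac1{200}B(r)$ meets some $S$, say at $y$. Lemma 2(a) gives $B(r_S)\subset3B(y)\subset9B(r)$, so
$$S\subset y+\tfrac2{200}B(r_S)\subset r+\tfrac1{10}B(r).\tag{2}$$
Also $\operatorname{vol}B(y)\le600^N\operatorname{vol}S$ for all $y\in S$. By Lemma 2(b), the sum of $1/\operatorname{vol}S$ over all $M$ families is at most $CM\delta^{-N}$.

A set $S$ is missed by $n$ independent uniform points of the cube with probability at most $V/(n\operatorname{vol}S)$. Hence some $n$ points miss at most $CM\delta^{-N}/n$ of the sets. Add one point in each missed set and take $n=\lceil\sqrt M\delta^{-N/2}\rceil$. We obtain at most $C\sqrt M\delta^{-N/2}$ points that meet every $S$. Evaluate all the $\phi_i$ at their projections.

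Let $\phi,\phi'$ be remaining candidates for $\phi_i$, and let $r\in R$. By (2) they agree at a point $y=r+h/10$ with $h\in B(r)$. Concavity gives
$$\phi(r)-\phi(y)\le\tfrac1{10}[\phi(r)-\phi(r+h)],\qquad\phi'(y)-\phi'(r)\le\tfrac1{10}[\phi'(r)-\phi'(r-h)].$$
Both functions are within $\delta$ of $\psi$ everywhere. Adding the two inequalities gives $\phi(r)-\phi'(r)\le(\delta+4\delta)/10=\delta/2$. ∎

## 2. THE DYNAMIC CASE: SCENARIOS THAT SUFFICE

Call $g\in\mathcal F$ *consistent* if $g(r,\cdot)=f(r,\cdot)$ at every scenario examined.

**THEOREM 3.** *Suppose $f\in\mathcal F$ and $0<\varepsilon\le1$.*

(a) *After $C\varepsilon^{-N/2-T/4}$ sequentially chosen scenarios, any two consistent functions differ by at most $\varepsilon$ on $R\times K$.*

(b) *The same holds for a fixed grid of $C\varepsilon^{-N}$ scenarios.*

(c) *In the nearly uniform case there is a fixed grid of $C\varepsilon^{-(N-1/2)}$ scenarios such that any consistent $g,g'$ satisfy $|W(g)-W(g')|\le C\varepsilon$ and $E|\phi_g-\phi_{g'}|\le C\varepsilon$.*

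*Proof.* (a) For $g\in\mathcal F$ and $z\in\mathbb R^T$ consider the Moreau envelope
$$g_z(r)\equiv\max_{y\in K}\,[g(r,y)-\tfrac12|y-z|^2].$$
It belongs to $\mathcal C$, because partial maximization preserves joint concavity and the Lipschitz constant in $r$.

Fix $(r,x)$. The function $g(r,\cdot)$ has a concave extension to $\mathbb R^T$ with the same Lipschitz constant, so it has a supergradient $p\in[-1,1]^T$ at $x$. Then
$$g(r,x)\le g_z(r)+\tfrac12|x-z|^2\le g(r,x)+\tfrac12|z-(x-p)|^2.\tag{3}$$
For the first inequality take $y=x$. For the second, bound $g(r,y)$ by $g(r,x)+p\cdot(y-x)$ and maximize over $y\in\mathbb R^T$.

Choose a set $Z$ of $M\le C\varepsilon^{-T/2}$ points such that each point of $[-2,2]^T$ is within Euclidean distance $\sqrt\varepsilon$ of $Z$. By (3),
$$g(r,x)\le\min_{z\in Z}\,[g_z(r)+\tfrac12|x-z|^2]\le g(r,x)+\varepsilon/2.\tag{4}$$
One scenario reveals $f_z(r)$ for every $z$. Apply Theorem 2 to the functions $f_z$, $z\in Z$, with accuracy $\varepsilon/2$. For consistent $g,g'$ we then have $|g_z-g'_z|\le\varepsilon/2$ for all $z\in Z$, and (4) gives $|g-g'|\le\varepsilon$.

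(b) Use spacing at most $\varepsilon/N$ and the Lipschitz condition.

(c) Use spacing at most $\varepsilon$ on the first $N-1$ axes and at most $\sqrt\varepsilon$ on the last. If $r^{N-1}$ is a grid point and $x$ is fixed, the chord estimate gives $\int_0^1|g-g'|\,dr_N\le4\varepsilon$. For arbitrary $r^{N-1}$ the integral is therefore at most $(2N+4)\varepsilon$. No policy depends on $r_N$, and the density is at most $3/2$. Hence $E|g-g'|\le C\varepsilon$ under every policy, which bounds $|W(g)-W(g')|$. The same argument applies to $\phi_g,\phi_{g'}\in\mathcal C$. ∎

To prove Theorem 1(a), use whichever applicable part of Theorem 3 has the smallest exponent. Report the infimum and supremum of $EVPI(g)$ over consistent $g$. By Lemma 1 they differ by at most $C\varepsilon$, and rescaling $\varepsilon$ completes the proof.

*Remark 1.* The scenarios in (a) and (b) do not depend on $P$ or $u$. One examination of $f$ serves all distributions and utilities.

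## 3. THE DYNAMIC CASE WITH LINEAR UTILITY

We turn to lower bounds. In this section $u(w)=w$, and all decisions are made in period $N$, with $K=[-1,1]^T$.

The construction stores many piecewise linear functions of $r$ in one concave return, each at its own decision $p_j$. Their corners together fill a very fine grid. Dependence then leads the decision maker to choose the function that has a corner near the realized scenario. A procedure must consequently inspect a fixed fraction of all the corners.

Put $\rho\equiv\eta/(4T)$ and $e(t)\equiv(\cos2\pi t,\cos4\pi t,\dots,\cos2\pi Tt)$. Call a function $R\to[0,N]$ *admissible* if it is convex with Lipschitz constant 2. Given countably many admissible $G_j$ and points $p_j\in[0,\rho]^T$, define
$$f(r,x)\equiv-\gamma\Big\{\sup_j\big[G_j(r)+p_j\cdot x-\tfrac12|p_j|^2\big]+\tfrac12|x|^2-x\cdot e(r_N)+40T^3r_N^2\Big\}.\tag{5}$$

**LEMMA 3.** (a) *There is $\gamma_0(N,T)>0$ such that $f\in\mathcal F$ whenever $0<\gamma\le\gamma_0$.*

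(b) *Suppose that*
$$\sup_R|G_j-G_{j'}|\le\tfrac12|p_j-p_{j'}|^2\quad\text{for all }j,j',\tag{6}$$
*and that a measurable index $J=J(r^{N-1})$ satisfies*
$$E[e(r_N)\mid r^{N-1}]=2p_J.\tag{7}$$
*Let $g$ be defined by (5) from admissible functions $G'_j\ge G_j$ and the same $p_j$. Then every policy satisfies*
$$E\,g(r,x(r))\le E\,f(r,p_J)-\gamma\,E[G'_J(r)-G_J(r)].$$

*Proof.* (a) The supremum in (5) is jointly convex. The Hessian of the remaining terms has the identity as its $x$-block, with Schur complement
$$80T^3-x\cdot e''(r_N)-|e'(r_N)|^2\ge80T^3-8\pi^2T^3>0.$$
Thus the expression in braces is convex. Its modulus and Lipschitz constant are bounded in terms of $N$ and $T$.

(b) In the formula for $g$ retain only the term $j=J$. Since $x(r)$ depends only on $r^{N-1}$, (7) gives
$$-E\,g(r,x(r))/\gamma\ge E\big[G'_J+\tfrac12|x(r)-p_J|^2-|p_J|^2+40T^3r_N^2\big].$$
At $x=p_J$ the $j$th term in (5) is $G_j-\frac12|p_j-p_J|^2+\frac12|p_J|^2$. By (6) it is largest for $j=J$. Hence
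$$-E\,f(r,p_J)/\gamma=E\big[G_J-|p_J|^2+40T^3r_N^2\big].$$
Subtraction gives the result. ∎

We fix $\gamma\le\gamma_0$. The number of functions that can be stored subject to (6) depends on $T$ through the next lemma. It is a finite Cantor construction in the spirit of Whitney's example [14] and Assouad's embeddings [3].

**LEMMA 4.** *Suppose $q=4^{Tn}$ with $n\ge1$. There is a map $\xi:\{0,\dots,q-1\}^d\to[0,L(q)]^T$ with $|\xi(j)-\xi(j')|^2\ge\|j-j'\|$, where, for a constant $C\ge1$,*
$$L(q)\equiv Cq^{\max(d/T,\,1/2)}\ \text{ if }T\ne2d,\qquad L(q)\equiv Cq^{1/2}\log q\ \text{ if }T=2d.$$

*Proof.* Write $j=\sum_{s=0}^{n-1}4^{Ts}j^{(s)}$ with digit vectors $j^{(s)}\in\{0,\dots,4^T-1\}^d$. Fix a bijection $\omega$ from the digit vectors to $\{0,\dots,4^d-1\}^T$. Put
$$L_0\equiv0,\qquad\lambda_s\equiv L_s+2^{T(s+1)},\qquad L_{s+1}\equiv L_s+(4^d-1)\lambda_s,$$
and let $\xi(j)\equiv\sqrt d\sum_s\lambda_s\,\omega(j^{(s)})$.

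Suppose $s$ is the highest position at which $j$ and $j'$ differ. Then $\|j-j'\|\le d\,4^{T(s+1)}$, while some coordinate of $\xi(j)-\xi(j')$ has modulus at least $\sqrt d(\lambda_s-L_s)=\sqrt d\,2^{T(s+1)}$. This proves the separation.

All coordinates lie in $[0,\sqrt dL_n]$, and the recursion gives $L_n\le\sum_{s=1}^n4^{d(n-s+1)}2^{Ts}$. This sum is $O(4^{dn})$ if $T<2d$, $O(2^{Tn})$ if $T>2d$, and $O(n2^{Tn})$ if $T=2d$. ∎

**THEOREM 4.** *Consider either class $\mathcal P$. For every sufficiently small $\delta=4^{-k}$ there are $f\in\mathcal F$, $P\in\mathcal P$ and an integer $\nu$ such that*

(a) $\nu\ge c\,\delta^{-\alpha}$ *if $T\ne2d$, and* $\nu\ge c\,\delta^{-\alpha}[\log(1/\delta)]^{-d}$ *if $T=2d$;*

(b) *for every set $X$ of at most $\nu/4$ scenarios there is $g\in\mathcal F$ with $g(r,\cdot)=f(r,\cdot)$ for all $r$ in a neighborhood of $X$, and with $EVPI(g)\ge EVPI(f)+c\delta$.*

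*Proof. The cells.* Let $q$ be the largest power of $4^T$ with $\delta L(q)^2\le\rho^2/N$. Maximality gives $q\ge c\,\delta^{-\min(T/(2d),\,1)}$ if $T\ne2d$, and $q\ge c\,\delta^{-1}[\log(1/\delta)]^{-2}$ if $T=2d$. Put $q_i\equiv q$ for $i\le d$, and $q_N\equiv1$ if $d=N-1$. Define
$$l_i\equiv(\delta q_i)^{-1/2},\qquad w_i\equiv1/(l_iq_i),$$
so that $w_i/l_i=\delta$. Since $q\le L(q)^2$, each $l_i$ is a power of 2 with $l_i\ge\sqrt N/\rho>2T$.

Divide the $i$th axis into intervals of length $w_i$ and label them $0,1,\dots,q_i-1$ cyclically. This divides $R$ into
$$\nu\equiv\delta^{-N/2}q^{d/2}\tag{8}$$
cells, and (a) follows. Each cell has a label $j=(j_1,\dots,j_N)$. Put $p_j\equiv\sqrt\delta\,\xi(j_1,\dots,j_d)\in[0,\rho]^T$.

*The return.* Let $\sigma_i$ have period $1/l_i$, with $\sigma_i(t)\equiv\frac12t(1/l_i-t)$ on $[0,1/l_i]$. Define
$$G_j(r)\equiv\sum_{i=1}^N\Big[\tfrac12r_i^2+\sigma_i\big(r_i-(j_i+\tfrac12)w_i\big)\Big].$$
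The $i$th term is the piecewise linear interpolant of $t^2/2$ at the points $(j_i+\frac12)w_i+\mathbb Z/l_i$. Within $[0,1]$ these are the midpoints of the intervals labeled $j_i$. Thus $G_j$ is admissible, and
$$0\le G_j(r)-\tfrac12|r|^2\le\rho^2/8.\tag{9}$$
Since $\sigma_i$ has Lipschitz constant $1/(2l_i)$, we have $|G_j-G_{j'}|\le\frac12\delta\|j-j'\|$. Lemma 4 now gives (6). Define $f$ by (5).

Let $Q$ be a cell with label $j$ and center $y$. Let $\Lambda_Q$ be the tangent plane of $\frac12|r|^2$ at $y$, and put $s_Q(r)\equiv\sum_i|r_i-y_i|/w_i$. The one-sided slopes of the $i$th term of $G_j$ at $y_i$ are $y_i\pm1/(2l_i)$. Therefore
$$G_j\ge\Lambda_Q+\tfrac12\delta s_Q\ \text{ on }R,\quad\text{with equality on }Q.\tag{10}$$
The *core* of $Q$ is the box on which $|r_i-y_i|\le w_i/(8N)$ for all $i$. There $s_Q\le1/8$.

*The distribution.* Let $r^{N-1}$ be uniform. For $i<N$ let $J_i$ be the label of the interval containing $r_i$, and put
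$$J_N\equiv\lfloor4Nq_Nr_1/w_1\rfloor\bmod q_N.$$
Let $\mu$ be the uniform distribution on the union of the $l_N$ intervals of the last axis that have label $J_N$. Given $r^{N-1}$, let $r_N$ have density $1+4p_J\cdot e(r_N)$ with respect to $\mu$. This factor lies in $[1-\eta,1+\eta]$.

The measure $\mu$ is invariant under translation by $1/l_N$ modulo 1, and $l_N>2T$. Hence $\int\cos2\pi nt\,d\mu=0$ for $1\le n\le2T$, so $\int e\,d\mu=0$ and $\int ee^{\mathsf T}d\mu=\frac12I$. We have therefore defined a probability distribution $P$, and it satisfies (7). If $d=N-1$, then $\mu$ is Lebesgue measure and $P$ is nearly uniform.

Almost surely $J$ is the label of the cell containing $r$. The period of $J_N$ as a function of $r_1$ is $w_1/(4N)$, which is the length of a core along the first axis. Thus each core has probability at least
$$(1-\eta)\Big(\prod_{i<N}\frac{w_i}{4N}\Big)\frac1{q_N}\cdot\frac1{4Nl_N}\ge\frac{(4N)^{-N}}{2\nu}.\tag{11}$$

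*The second return.* Put $\Delta\equiv\gamma(4N)^{-N}\delta/64$, and fix a constant $0<\tau\le1/4$. Apply Theorem 2 to the single function $\phi_f$ with accuracy $\tau\Delta$. This gives a set $X_0$ of $O(\delta^{-N/2})$ points. Since $q\to\infty$, (8) shows that $X_0$ has at most $\nu/4$ points when $\delta$ is small.

Call a cell *free* if its interior misses $X\cup X_0$. At least $\nu/2$ cells are free. As is usual in lower bounds for convex functions [10], we cut off the parts that were not observed. Let $G'_j$ be the maximum of $G_j$ and the affine functions $\Lambda_Q+\delta/8$, where $Q$ ranges over the free cells with label $j$. These $G'_j$ are admissible. Let $g$ be the corresponding return.

By (10), $G'_j=G_j$ outside the compact sets $\{s_Q\le1/4\}$, which lie in the interiors of free cells. Hence $g(r,\cdot)=f(r,\cdot)$ near $X\cup X_0$. On the core of a free cell with label $j$ we have $G'_j-G_j\ge\delta/16$. Lemma 3(b), (11) and the choice of $X_0$ now give
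$$E\,g(r,x(r))\le E\,f(r,p_J)-\Delta\ \text{ for every policy},\qquad\sup_R|\phi_f-\phi_g|\le\tau\Delta.\tag{12}$$
Since $p_J$ is a policy, passing from $f$ to $g$ lowers $Z_n$ by at least $\Delta$. It lowers $Z_p$ by at most $\tau\Delta$. This proves (b). ∎

Suppose a procedure examines at most $\nu/4$ scenarios when it faces $f$, and let $X$ be the set it examines. It receives the same answers from $g$, so its interval contains both values of $EVPI$. Taking the smallest $\delta=4^{-k}$ with $c\delta>\varepsilon$ proves Theorem 1(b) for linear utility.

*Remark 2.* The set $X$ in Theorem 4 may be chosen with full knowledge of $f$. Since $f$ and $g$ agree near $X$, derivatives at the scenarios do not help. Nor does exact knowledge of $f(\cdot,\hat x)$ for a fixed number of decisions $\hat x$, which the feasible point bound of [9] uses. To see this, include those functions when Theorem 2 produces $X_0$, and replace $g$ by $\min(f,g+\tau\Delta)$. The new return lies in $\mathcal F$ and equals $f$ near $X$ and on each $R\times\{\hat x\}$. It still raises $EVPI$ by at least $(1-2\tau)\Delta$.

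The problem in Theorem 4 changes with the accuracy. In the nearly uniform case all accuracies can be combined at a logarithmic cost.

**THEOREM 5.** *Let $\alpha=\min(N-\frac12,\;N/2+T/4)$. There are a return $f\in\mathcal F$ and a nearly uniform $P$ with the following property. For every $m\ge2$ and every set $X$ of $m$ scenarios, some $g\in\mathcal F$ agrees with $f$ at all scenarios near $X$ and satisfies*
$$EVPI(g)\ge EVPI(f)+c\,m^{-1/\alpha}(\log m)^{-9}.$$

*Proof.* Take $d=N-1$. For $k\ge k_0$ let $G_{kj}$, $p_{kj}$ and $\nu_k$ be the objects constructed above for $\delta=4^{-k}$. Put $\theta_k\equiv k^{-2}$ and
$$\hat G_{kj}\equiv(1-\theta_k^2)\tfrac12|r|^2+\theta_k^2G_{kj},\qquad\hat p_{kj}\equiv\theta_kp_{kj}+\Big(3\rho\sum_{i\ge k}\theta_i,\,0,\dots,0\Big).$$
For large $k_0$ all these points lie in $[0,\rho]^T$. Within level $k$, both sides of (6) are multiplied by $\theta_k^2$. For levels $k<k'$, the first coordinates of the points differ by at least $2\rho\theta_k$, while by (9) the functions differ by at most $\rho^2\theta_k^2/8$. Thus (6) holds for the whole family. Define $f$ by (5).

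Starting at 0, lay intervals $I_k$, $k\ge k_0$, end to end, the length of $I_k$ being the power of 2 in $(\theta_k/2,\theta_k]$. They are dyadic subintervals of $[0,1]$. At level $k$, $w_1$ is a power of 2 not exceeding $2^{-k}$. So for large $k_0$ the slab $\{r_1\in I_k\}$ is a union of at least $\theta_k\nu_k/2$ cells of level $k$.

On this slab put $J\equiv(k,j)$, where $j$ is the label of the level-$k$ cell containing $r$. Outside the slabs let $J$ be any fixed index. Since $q_N=1$, $J$ depends only on $r^{N-1}$. Let $P$ have density $1+4\hat p_J\cdot e(r_N)$. It is nearly uniform and satisfies (7).

Put $\Delta_k\equiv\gamma(4N)^{-N}\theta_k^3\,4^{-k}/128$. Theorem 2 determines $\phi_f$ to within $\tau\Delta_k$ from a set $X_0$ of $O(k^{3N}2^{kN})$ points. By (8), $\nu_k2^{-kN}$ grows exponentially in $k$. Hence $X_0$ has at most $\theta_k\nu_k/8$ points for all $k\ge k_1$, where $k_1\ge k_0$ is a constant.

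Choose the least $k\ge k_1$ with $\theta_k\nu_k\ge8m$. At least $\theta_k\nu_k/4$ cells of the $k$th slab are free. Replace $G_{kj}$ by $G'_{kj}$ at this level only. On each free core of the slab, $\hat G_J$ rises by at least $\theta_k^24^{-k}/16$. By (11) and Lemma 3(b), (12) holds with $\Delta=\Delta_k$. Thus $EVPI$ rises by at least $c\,k^{-6}4^{-k}$.

Finally, $\nu_k\ge c\,4^{k\alpha}k^{-d}$ at every level. Minimality of $k$ gives $4^{k\alpha}\le Cmk^{N+1}$, and hence $k\le C\log m$. Since $(N+1)/\alpha\le3$, the stated bound follows. ∎

## 4. THE DYNAMIC CASE WITH CONCAVE UTILITY

The lower bounds extend to every utility in our class, because marginal utility can be absorbed into the distribution.

**THEOREM 6.** *Suppose $u$ is strictly increasing and concave on $\mathbb R$. Then Theorems 4 and 5 hold for $u$, with their conclusions read as lower bounds on $|EVPI(g)-EVPI(f)|$. The return, the distribution and the constants may depend on $u$.*

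*Proof.* Carry out either construction with $\eta/3$ in place of $\eta$ and with $\tau\equiv a/(4b)$. The expression in braces in (5) has modulus at most some $C_0(N,T)$. Add $C_0\gamma$ to both $f$ and $g$, so that their values lie in $[0,2C_0\gamma]$. This does not affect (12). Since $u'_+$ is positive and right-continuous, we may take $\gamma$ so small that $2C_0\gamma\le1$ and $u'_+$ varies on this interval by a factor of at most $1+\eta/3$.

Put $y(r)\equiv f(r,p_J)$. Let $\tilde P$ have density $\kappa/u'_+(y(r))$ with respect to $P$, where $\kappa\ge a$ is the normalizing constant. This distribution does not depend on $X$ or $g$. In the nearly uniform case its Lebesgue density lies between $(1-\eta/3)^2$ and $(1+\eta/3)^2$, so $\tilde P\in\mathcal P$.

For every policy, concavity of $u$ and (12) give
$$\tilde E\,u[g(r,x(r))]\le\tilde E\,u(y)+\kappa\,E[g(r,x(r))-y]\le\tilde E\,u(y)-a\Delta.$$
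Under $\tilde P$ we have $W(f)\ge\tilde E\,u(y)$, so $W(f)-W(g)\ge a\Delta$. Lemma 1 and the second part of (12) yield
$$|EVPI(g)-EVPI(f)|\ge a\Delta/b-\tau\Delta=3a\Delta/(4b).\qquad∎$$

The argument following Theorem 4 now completes the proof of Theorem 1(b).

*Remark 3.* We have not determined whether a logarithmic factor is really present when $T=2d$. The hard distributions vary rapidly with the past observations, so the lower bounds do not exclude better rates for smooth transition densities. They also concern guaranteed bounds only, and do not apply to statistical confidence intervals.

## REFERENCES

1. R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount, "Optimal Bound on the Combinatorial Complexity of Approximating Polytopes," arXiv:1910.14459.
2. S. Arya, G. D. da Fonseca and D. M. Mount, "Polytope Approximation and the Mahler Volume," *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms,* 29–42 (2012).
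3. P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France* **111,** 429–448 (1983).
4. M. Avriel and A. C. Williams, "The Value of Information and Stochastic Programming," *Opns. Res.* **18,** 947–954 (1970).
5. A. Bonito, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and J. W. Siegel, "Sampling and Reconstruction of Convex Functions," arXiv:2606.04190.
6. R. M. Dudley, "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," *J. Approx. Theory* **10,** 227–236 (1974).
7. K. Frauendorfer, "Solving SLP Recourse Problems with Arbitrary Multivariate Distributions: The Dependent Case," *Math. Opns. Res.* **13,** 377–394 (1988).
8. K. Frauendorfer, "Barycentric Scenario Trees in Convex Multistage Stochastic Programming," *Math. Programming* **75,** 277–293 (1996).
9. C. C. Huang, I. Vertinsky and W. T. Ziemba, "Sharp Bounds on the Value of Perfect Information," *Opns. Res.* **25,** 128–139 (1977).
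10. C. Katscher, E. Novak and K. Petras, "Quadrature Formulas for Multivariate Convex Functions," *J. Complexity* **12,** 5–16 (1996).
11. D. Kuhn, *Generalized Bounds for Convex Multistage Stochastic Programs,* Lecture Notes in Economics and Mathematical Systems 548, Springer, Berlin, 2005.
12. F. Maggioni and G. Ch. Pflug, "Guaranteed Bounds for General Nondiscrete Multistage Risk-Averse Stochastic Optimization Programs," *SIAM J. Optim.* **29,** 454–483 (2019).
13. F. Maggioni and A. Spinelli, "A Survey on Bounding Techniques for Stochastic Optimization Problems," arXiv:2612.50172.
14. H. Whitney, "A Function Not Constant on a Connected Set of Critical Points," *Duke Math. J.* **1,** 514–517 (1935).
15. S. Zhang and X. A. Sun, "Stochastic Dual Dynamic Programming for Multistage Stochastic Mixed-Integer Nonlinear Optimization," arXiv:1912.13278.
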